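# Money pumps without foresight: inventory, clairvoyance, and online arbitrage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total money pump of Lanier, Polisson and Quah is the profit of an arbitrageur who knows all prices and purchases in advance. This paper asks how much inventory it takes to do without that knowledge. With $L$ goods, and with prices and bundles in the unit cube, we construct a deterministic trading rule which knows nothing about the future and never has more than $N$ bundles outstanding. We compare it with a clairvoyant who may have $B$ bundles outstanding, where $1\le B\le N$. On every data sequence, the rule's long run shortfall per period is $O(B/N)$ if $L=1$, $O((B/N)\log(eN/B))$ if $L=2$, and $O((B/N)^{2/L})$ if $L\ge3$. Except possibly for the logarithm, these rates are optimal, even for an arbitrageur who faces stationary ergodic data with a known law. For IID data with any distribution on the cube, the rule approaches the long run money pump at the same rates with $B=1$. The rule rests on a stable way of assigning a concave utility function to a stock of bundles.

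## 1 Introduction

A money pump is a convincing sign of irrationality because someone could profit from it. The profit found in a dataset, however, is computed with hindsight, while an actual arbitrageur must trade as events unfold.

An example shows the difference. There is one good. On Monday and Tuesday its price is $1/2$, and the consumer buys one unit and then none. A fair coin then moves the price to $3/4$ or to $1/4$, and on Wednesday and Thursday he again buys one unit and then none. An arbitrageur supplies these purchases and buys the same four bundles in an order of her choosing. If she knows that the price will rise, she buys $1,1,0,0$. If she knows that it will fall, she buys $0,0,1,1$. Either way she earns $1/4$. If she cannot foresee the coin, her expected profit is zero.

In general, suppose the consumer buys the bundle $x^t\in\mathbb R^L_+$ at prices $p^t$. For a permutation $\sigma$ of $\{1,\dots,T\}$ let
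$$\mathrm{MP}_\sigma=\sum_{t=1}^T p^t\cdot(x^t-x^{\sigma(t)}),\qquad \mathrm{TMP}_T=\max_\sigma \mathrm{MP}_\sigma .$$
Lanier, Polisson and Quah (2024), henceforth LPQ, call $\mathrm{TMP}_T$ the *total money pump*. They show that it equals the consumer's wasted quasilinear utility, minimized over utility functions. They also show that, for stationary ergodic data, $\mathrm{TMP}_T/T$ converges to a number $\mathrm{TMP}_0$ which can be earned by anyone who knows the distributions of prices and of consumption. In this sense clairvoyance is worthless in the long run.

That conclusion requires purchases to match sales only in distribution, so the arbitrageur's open position may grow without bound. If the position must stay bounded, foresight has value. How much additional inventory makes up for it?

### 1.1 Inventory as a substitute for foresight

Say that an arbitrageur has *capacity* $N$ if, at every date, all but $N$ of the bundles she has sold can be paired with identical bundles she has bought. We assume throughout that prices and bundles lie in the unit cube. For $0<\delta\le1$ define
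$$
\omega(\delta)=\begin{cases}\delta, & L=1,\\ \delta\log(e/\delta), & L=2,\\ \delta^{2/L}, & L\ge3.\end{cases}
$$
Set $\omega(0)=0$, and $\omega(\delta)=1$ for $\delta>1$. The function $\omega$ is concave and nondecreasing.

Our first result, Theorem 2.1, gives a rule with capacity $N$ whose long run profit per period is at most $O(\omega(B/N))$ below that of a clairvoyant with capacity $B$. The guarantee holds on every data sequence and for all $1\le B\le N$ at once.

Our second result, Theorem 3.1, shows that a shortfall of order $(B/N)^{\min(1,2/L)}$ cannot be avoided. So, when $L\neq2$ and $\varepsilon$ is small, the capacity needed to guarantee a shortfall of at most $\varepsilon$ is of order
$$N\asymp B\,\varepsilon^{-\max(1,\,L/2)} .$$
When $L=2$ our upper and lower bounds differ by a factor of $\log(1/\varepsilon)$. We do not close this gap.

### 1.2 The long run money pump and price misperception

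The same rule approaches $\mathrm{TMP}_0$ on any stationary ergodic data as $N$ grows, without being told the distributions. For IID data its loss is $O(\omega(1/N))$. In the worst case this too is optimal, up to the logarithm when $L=2$.

We also consider versions of LPQ's three models of price misperception. If the consumer's information is about $\tau$ periods old, the loss is $O(\omega(\tau/N))$, however persistent prices may be.

### 1.3 Related Literature

**Money pumps.** Echenique, Lee and Shum (2011) and Smeulders et al. (2013) measure irrationality by the profit from cycles of trades. LPQ consider all rearrangements of the data and connect the resulting index with optimal transport. These papers do not restrict the arbitrageur's open position.

**Dynamic matching.** Our arbitrageur matches arriving prices to waiting bundles. The closest model is the fully dynamic model of Kanoria (2022), in which a pool of $N$ units is replenished as it is used. With supply and demand IID and uniform on a cube, he shows that the best average match distance is of order $N^{-1/L}$, up to logarithms when $L=1$. Chen, Kanoria, Kumar and Zhang (2023) study inner product payoffs with IID arrivals and a pool drawn at the outset, and the exponent $2/L$ appears in their rates. Our guarantee needs no distributional assumption, and it identifies the dependence on the capacity of the benchmark. Correa et al. (2023) and Anunrojwong, Kumar and Kumar (2026) compare online and clairvoyant traders who store a fungible good.

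**Queues and shadow prices.** Reading shadow prices off queue lengths is the backpressure method of Tassiulas and Ephremides (1992). With finitely many queues, Neely (2010) proves guarantees on arbitrary sequences against benchmarks with bounded lookahead. Kanoria and Qian (2024) obtain a loss of order $1/N$ in closed networks with finitely many types. Our rule belongs to this family. The difficulty here is the continuum of bundles. Rounding bundles to a grid of mesh $s$, with one queue per grid point, leads to an estimate of the form $s+B/(Ns^L)$, which is at best of order $(B/N)^{1/(L+1)}$. The idea of comparing an online rule with a less well equipped clairvoyant goes back to Sleator and Tarjan (1985).

**Convex analysis.** We parametrize utility functions by their Moreau (1965) envelopes. Averaging in this parametrization is the proximal average of Bauschke et al. (2008). Deducing stability from a strongly convex penalty is also standard (Bousquet and Elisseeff, 2002). The step which, to our knowledge, is new is Proposition 2.1. It gives a penalty which yields stability at the rate $\omega$ and also ensures that an optimal bundle is always available to trade.

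**Outline of the paper.** Section 2 presents the trading rule and its guarantee. Section 3 gives the lower bound. Sections 4 and 5 treat stationary data and price misperception, and Section 6 concludes. Proofs are in the Appendix.

## 2 The Money Pump with Limited Inventory

### 2.1 Plans and capacity

Bundles lie in $X=[0,1]^L$ and prices lie in $(0,1]^L$. The letters $C$ and $c$ denote positive constants which depend only on $L$ and may change from line to line. For a finitely supported signed measure $\xi$ of total mass zero, $\|\xi\|$ denotes the mass of its positive part.

In period $t$ the arbitrageur sells $x^t$ and buys a bundle $y^t\in X$, both at prices $p^t$. A *plan* is a sequence $(y^t)$. Its profit and its *position* are
$$\Pi_T=\sum_{t=1}^Tp^t\cdot(x^t-y^t),\qquad \xi_t=\sum_{s=1}^t(\delta_{x^s}-\delta_{y^s}),$$
where $\delta_x$ is the unit mass at $x$. The plan has *capacity* $N$ if $\|\xi_t\|\le N$ for all $t$. Her net stock of each good then stays between $-N$ and $N$.

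A strategy is *non-clairvoyant* if $y^t$ depends only on the data up to and including period $t$ and on independent randomization. We write $\mathrm{TMP}_T(B)$ for the supremum of $\Pi_T$ over all plans with capacity $B$. This is the profit of a clairvoyant with that capacity.

As in LPQ, bundles are traded whole. This is what separates a money pump from speculation on prices. A plan with capacity $B$ becomes a permutation of $x^1,\dots,x^T$ once at most $B$ purchases are changed, so
$$\mathrm{TMP}_T(B)\le \mathrm{TMP}_T+LB. \tag{1}$$
In particular, the total profit from a quasilinear utility maximizer stays bounded as $T$ grows.

### 2.2 A utility function for the book

The arbitrageur keeps a *book* of $N$ bundles which she has yet to buy, and she chooses among them with a utility function of her own. The next result supplies this function.

**Proposition 2.1.** *To each finitely supported probability measure $\zeta$ on $X$ one can assign a number $\Phi(\zeta)$ and a continuous, concave, weakly increasing function $U_\zeta:X\to[0,L]$ with $U_\zeta(0)=0$, so that the following hold.*

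1. *For every $p\in[0,1]^L$, the maximum of $U_\zeta(x)-p\cdot x$ over $X$ is attained on the support of $\zeta$.*
2. *For all $\zeta,\zeta'$, we have $\max_X|U_\zeta-U_{\zeta'}|\le C\omega(\|\zeta-\zeta'\|)$.*
3. *For all $\zeta,\zeta'$, we have $\int U_\zeta\,d(\zeta'-\zeta)\le\Phi(\zeta')-\Phi(\zeta)\le\int U_{\zeta'}\,d(\zeta'-\zeta)$.*

Think of $\zeta$ as the distribution of bundles in the book. Item 1 says that, at any prices, the book contains a bundle which is optimal in all of $X$. Item 2 says that replacing a small share of the book changes the utility function only slightly, wherever the new bundles lie. Item 3 says that $U_\zeta$ gives the marginal value of each bundle when books are valued by $\Phi$.

### 2.3 The trading rule

The *book rule* with capacity $N$ starts with $N$ copies of the zero bundle. Let $\zeta_t$ be the distribution of the book at the end of period $t$, and write $U_t=U_{\zeta_t}$. In period $t$ the arbitrageur does two things.

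1. She buys a bundle $y^t$ in the book which maximizes $U_{t-1}(y)-p^t\cdot y$, breaking ties lexicographically.
2. She replaces that bundle in the book by $x^t$.

Her position is $\xi_t=N(\zeta_t-\zeta_0)$, so the rule has capacity $N$. She could close the position at any date at a cost of at most $LN$.

Define the consumer's *waste* in period $t$, as judged by $U$, to be
$$w_t(U)=\max_{x\in X}\{U(x)-p^t\cdot x\}-\big(U(x^t)-p^t\cdot x^t\big).$$
Theorem 2.2 of LPQ states that $\mathrm{TMP}_T=\min_U\sum_t w_t(U)$.

**Theorem 2.1.** *For every data sequence in $(0,1]^L\times X$ and every $T$, the profit $\Pi_T$ of the book rule with capacity $N$ satisfies the following.*

1. $\displaystyle\Big|\Pi_T-\sum_{t=1}^Tw_t(U_{t-1})\Big|\le CT\omega(1/N)+LN.$
2. *For every permutation $\sigma$ of $\{1,\dots,T\}$,*
$$\Pi_T\ge \mathrm{MP}_\sigma-C\sum_{t=1}^T\omega\Big(\frac{1+|\sigma(t)-t|}{N}\Big)-LN .$$
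3. *For every integer $1\le B\le N$,*
$$\Pi_T\ge\mathrm{TMP}_T(B)-CT\omega(B/N)-2LN .$$

Item 1 is an online form of LPQ's identity. Up to the stated error, the arbitrageur collects the consumer's waste as judged by her own current utility function.

Items 2 and 3 follow because this utility function moves slowly. A fixed utility function finds at least as much waste as any money pump extracts. A slowly moving one does almost as well against any pump which buys and sells each bundle at nearby dates. A clairvoyant with small capacity is forced, on average, to trade in that way.

## 3 The Value of Clairvoyance

The book rule knows nothing about the process generating the data. The next result shows that such knowledge would not improve the worst case rate, except possibly by the logarithm when $L=2$.

**Theorem 3.1.** *For all integers $1\le B\le N$ there are a stationary ergodic process $(p^t,x^t)$, taking finitely many values in $(0,1]^L\times X$, and a number*
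$$a\ge c\,(B/N)^{\min(1,2/L)}$$
*with the following properties.*

1. $\liminf_T \mathbf E[\mathrm{TMP}_T(B)]/T\ge2a$.
2. *Every non-clairvoyant strategy with capacity $N$ has $\limsup_T\mathbf E[\Pi_T]/T\le a$.*

The proof uses a consumer who optimizes in every period but whose tastes receive small shocks of mean zero. The clairvoyant profits from each shock, as in the opening example. Anyone else can expect to profit only when tastes are periodically reset.

For $L\ge2$ the exponent arises as follows. We place about $N/B$ copies of the opening example in separate cells of $X$, of side $s\asymp(B/N)^{1/L}$. Within a cell, prices and quantities both vary by order $s$, so each trade is worth order $s^2$. The clairvoyant carries her $B$ units of capacity from cell to cell. Her rival must spread $N$ units over all the cells.

## 4 The Long Run Money Pump

Suppose now that $(p^t,x^t)$ is stationary, with one-period distribution $\pi_0$. LPQ's long run money pump is
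$$\mathrm{TMP}_0=\sup_\pi\big\{\mathbf E_{\pi_0}[p\cdot x]-\mathbf E_\pi[p\cdot x]\big\},$$
where $\pi$ ranges over distributions with the same marginals as $\pi_0$. Their Theorem 3.3 states that $\mathrm{TMP}_T/T\to\mathrm{TMP}_0$ almost surely if the process is also ergodic and has finite variance.

For a fixed continuous $U$, write $\bar Q(U)=\mathbf E[w_t(U)]$. Every such $\pi$ satisfies
$$\bar Q(U)\ge \mathbf E_\pi[U(x)-p\cdot x]-\mathbf E_{\pi_0}[U(x)-p\cdot x],$$
and the terms in $U$ cancel. Hence
$$\bar Q(U)\ge\mathrm{TMP}_0. \tag{2}$$

**Theorem 4.1.** *Let the data take values in $(0,1]^L\times X$, and let $\Pi_T$ be the profit of the book rule with capacity $N$.*

1. *If the data are stationary and ergodic, there are numbers $\varepsilon_N\to0$, depending on their law, such that almost surely*
$$\mathrm{TMP}_0-\varepsilon_N\le\liminf_T\Pi_T/T\le\limsup_T\Pi_T/T\le\mathrm{TMP}_0 .$$
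2. *If the data are IID, then*
$$\mathbf E[\Pi_T]/T\ge\mathrm{TMP}_0-C\omega(1/N)-LN/T .$$
*Moreover, the average $\bar U_T=\frac1T\sum_{t=1}^TU_{t-1}$ satisfies*
$$\mathbf E[\bar Q(\bar U_T)]\le\mathrm{TMP}_0+C\omega(1/N)+2LN/T .$$
3. *For every $N$ there are IID data for which*
$$\limsup_T\mathbf E[\mathrm{TMP}_T(N)]/T\le\mathrm{TMP}_0-cN^{-\min(1,2/L)} .$$

Item 2 requires no density, no smoothness, and no independence between $p^t$ and $x^t$. In view of (2), it also shows that the arbitrageur finds, as a by-product of trading, a utility function which nearly minimizes the consumer's waste. Item 3 shows that even a clairvoyant can suffer a loss of this order, up to the logarithm when $L=2$.

## 5 Price Misperception

In LPQ's model of misperception, $x^t$ maximizes $U^*(x)-\tilde p^t\cdot x$ over $X$, where $\tilde p^t$ is a perceived price vector. We assume that $U^*$ is continuous and that $(\tilde p^t,p^t,x^t)_{t\in\mathbb Z}$ is stationary, with both price vectors in $(0,1]^L$. Let $H_t$ denote the history $(p^s,x^s)_{s\le t}$. We consider two cases.

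**Stale prices.** Here $\tilde p^t=p^{t-K_t}$ for a random lag $K_t\ge0$ whose distribution does not depend on $t$ and has finite mean. For each $k$, the event $\{K_t=k\}$ is independent of $(H_{t-k-1},p^{t-k})$. Put $\tau=1+\mathbf E[K_t]$.

This case covers LPQ's fixed lag $k$, with $\tau=k+1$. When demand is single-valued it also covers their inattentive consumer, who independently fails to update with probability $\beta$ in each period. There $\tau=1/(1-\beta)$.

**Forecasts.** Here $\tilde p^t$ and $p^t$ have the same conditional distribution given $H_{t-k}$, for some fixed $k\ge1$. Put $\tau=k$. This covers LPQ's forecasting consumer when prices are Markov, demand is single-valued, and each forecast uses fresh randomness.

**Proposition 5.1.** *In either case, the book rule with capacity $N$ satisfies*
$$\liminf_T\mathbf E[\Pi_T]/T\ge\mathrm{TMP}_0-C\omega(\tau/N).$$

The bound depends on the age of the consumer's information and not on the persistence of prices. The arbitrageur does not need to know $U^*$, $\tau$, or which case applies.

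## 6 Conclusion

With bounded prices and bundles, inventory can replace foresight. A single rule competes on every data sequence with every clairvoyant of much smaller capacity. Its worst case shortfall depends on the ratio of the two capacities and on the number of goods, and it is optimal up to constants when $L\neq2$.

Whether the logarithm is needed when $L=2$ remains open. We have also not addressed computation, since the rule is defined by an infinite-dimensional concave program.

## References

Anunrojwong, J., A. Kumar and R. Kumar (2026). Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage. arXiv:2610.07285.

Bauschke, H. H., R. Goebel, Y. Lucet and X. Wang (2008). The proximal average: Basic theory. *SIAM Journal on Optimization* 19.

Bousquet, O. and A. Elisseeff (2002). Stability and generalization. *Journal of Machine Learning Research* 2.

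Chen, Y., Y. Kanoria, A. Kumar and W. Zhang (2023). Feature based dynamic matching. *ACM Conference on Economics and Computation*.

Correa, J., A. Cristi, P. Dütting, M. Hajiaghayi, J. Olkowski and K. Schewior (2023). Trading prophets. *ACM Conference on Economics and Computation*.

Echenique, F., S. Lee and M. Shum (2011). The money pump as a measure of revealed preference violations. *Journal of Political Economy* 119.

Kanoria, Y. (2022). Dynamic spatial matching. *ACM Conference on Economics and Computation*.

Kanoria, Y. and P. Qian (2024). Blind dynamic resource allocation in closed networks via mirror backpressure. *Management Science* 70.

Lanier, J., M. Polisson and J. K.-H. Quah (2024). Revealed preference with optimal transport: Money pumps, bounded rationality, and preference recovery. arXiv preprint, first posted April 2024.

Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France* 93.

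Neely, M. J. (2010). Universal scheduling for networks with arbitrary traffic, channels, and mobility. *IEEE Conference on Decision and Control*.

Sleator, D. D. and R. E. Tarjan (1985). Amortized efficiency of list update and paging rules. *Communications of the ACM* 28.

Smeulders, B., L. Cherchye, F. C. R. Spieksma and B. De Rock (2013). The money pump as a measure of revealed preference violations: A comment. *Journal of Political Economy* 121.

Tassiulas, L. and A. Ephremides (1992). Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control* 37.

# Appendix

## A Proofs

### A.1 Section 2 Proofs

Say that a function $U:\mathbb R^L\to\mathbb R$ *has slopes in $[0,1]$* if $0\le U(x+\lambda e_\ell)-U(x)\le\lambda$ for all $x$, all $\lambda\ge0$, and all coordinate vectors $e_\ell$. This property is preserved by translations and convex combinations. It is also preserved by infima and suprema when these are finite.

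Let $\mathcal U$ be the set of concave functions with slopes in $[0,1]$, and let
$$\mathcal M=\{M\in\mathcal U:\ M+\tfrac12|\cdot|^2\text{ is convex}\}.$$
The set $\mathcal M$ is convex. By a standard fact of convex analysis, each $M\in\mathcal M$ is differentiable, its gradient is 1-Lipschitz, and
$$-\tfrac12|v|^2\le M(z+v)-M(z)-\nabla M(z)\cdot v\le0. \tag{3}$$

For $M\in\mathcal M$ and $U\in\mathcal U$ define
$$M^\flat(x)=\min_z\{M(z)+\tfrac12|x-z|^2\},\qquad U^\sharp(z)=\max_x\{U(x)-\tfrac12|x-z|^2\}.$$
Both extrema are over $\mathbb R^L$. They are attained because $M$ and $U$ are Lipschitz. Put $\Omega_0=[-1,1]^L$ and $\Omega=[-2,2]^L$.

**Lemma 1.** *We have $M^\flat\in\mathcal U$ and $U^\sharp\in\mathcal M$. For each $x$, the map $M\mapsto M^\flat(x)$ is concave. For $x\in X$, the minimum defining $M^\flat(x)$ is attained in $\Omega_0$.*

*Proof.* Substituting $v=x-z$ expresses $M^\flat$ and $U^\sharp$ as an infimum and a supremum of translates, so both have slopes in $[0,1]$.

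The function $M$ is the infimum of its tangent planes $z\mapsto b+q\cdot z$. Exchanging the two infima shows that $M^\flat$ is the infimum of the corresponding functions $x\mapsto b+q\cdot x-\frac12|q|^2$. So $M^\flat$ is concave.

The function $U^\sharp$ is concave because it is a partial maximum of a jointly concave function. Also $U^\sharp(z)+\frac12|z|^2$ is a supremum of affine functions of $z$, so it is convex.

The number $M^\flat(x)$ is a minimum of affine functions of $M$, so it is concave in $M$. Finally, a minimizer satisfies $z=x-\nabla M(z)$, which lies in $\Omega_0$ when $x\in X$. ∎

Define the penalty
$$R(M)=\int_\Omega M+\int_{\partial\Omega}M+\frac12\int_\Omega|\nabla M|^2 .$$
The boundary carries surface measure, or counting measure if $L=1$.

**Lemma 2.** *If $M,M'\in\mathcal M$ and $M'\le M$, then $R(M)-R(M')\ge\int_\Omega(M-M')$.*

*Proof.* Let $f=M-M'\ge0$ and $\bar M=(M+M')/2$. Since $\nabla\bar M$ is Lipschitz, we may integrate by parts:
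$$\frac12\int_\Omega\big(|\nabla M|^2-|\nabla M'|^2\big)=\int_\Omega\nabla f\cdot\nabla\bar M=-\int_\Omega f\,\Delta\bar M+\int_{\partial\Omega}f\,\partial_n\bar M .$$
Concavity gives $\Delta\bar M\le0$ almost everywhere. The slope condition gives $\partial_n\bar M\ge-1$. The right side is therefore at least $-\int_{\partial\Omega}f$. Adding the two linear terms of $R$ proves the claim. ∎

**Lemma 3.** *Let $f=M-M'$ with $M,M'\in\mathcal M$, and let $g(r)=\int_r^1s^{1-L}\,ds$. For $0<r\le1/2$,*
$$\max_{\Omega_0}f-\min_{\Omega_0}f\le r^2+C\sqrt{g(r)}\,\|\nabla f\|_{L^2(\Omega)} .$$

*Proof.* Fix $z\in\Omega_0$, and let $f_s$ be the average of $f$ over the sphere of radius $s$ about $z$. By (3), $|f(z)-f_r|\le r^2/2$.

Let $\kappa$ be the measure of the unit sphere. For $1/2\le s\le1$, polar coordinates and the Cauchy–Schwarz inequality give
$$|f_s-f_r|=\frac1\kappa\Big|\int_{r<|v|<s}\nabla f(z+v)\cdot\frac{v}{|v|^L}\,dv\Big|\le C\sqrt{g(r)}\,\|\nabla f\|_{L^2(\Omega)} .$$
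The same bound then holds with $f_s$ replaced by the average of $f$ over the annulus $\{z+v:1/2\le|v|\le1\}$.

This annulus lies in $\Omega$ and has a fixed volume. By the Poincaré inequality, the average of $f$ over it is within $C\|\nabla f\|_{L^2(\Omega)}$ of the average of $f$ over $\Omega$. Since $g(r)\ge1/2$, every value of $f$ on $\Omega_0$ is within $r^2/2+C\sqrt{g(r)}\,\|\nabla f\|_{L^2(\Omega)}$ of that last average. ∎

**Proof of Proposition 2.1.** Let $\Lambda=\int_\Omega1+\int_{\partial\Omega}1$, and define
$$F_\zeta(M)=\int M^\flat\,d\zeta-\frac{R(M)}{\Lambda},\qquad\Phi(\zeta)=\max_{M\in\mathcal M}F_\zeta(M).$$

*Step 1: the maximum is attained.* Adding a constant to $M$ does not change $F_\zeta(M)$, so we may require $M(0)=0$. By the Arzelà–Ascoli theorem, the resulting set is compact under locally uniform convergence of functions and their gradients. By the last claim of Lemma 1, $F_\zeta$ is continuous on it.

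Choose a maximizer $M$ and set $U_\zeta=M^\flat-M^\flat(0)$ on $X$. By Lemma 1, this function is continuous, concave and weakly increasing, with values in $[0,L]$. Step 3 will show that it does not depend on the choice of $M$.

*Step 2: item 1.* Fix $p\in[0,1]^L$, and let $b$ be the maximum of $M^\flat(y)-p\cdot y$ over the support of $\zeta$. Define
$$W(x)=\min\{M^\flat(x),\ b+p\cdot x\},\qquad M'=W^\sharp .$$
Then $W\in\mathcal U$, $M'\in\mathcal M$, and $W=M^\flat$ on the support of $\zeta$.

For all $x$ and $z$ we have $W(x)\le M^\flat(x)\le M(z)+\frac12|x-z|^2$. Hence $M'\le M$. We also have $M'(z)+\frac12|x-z|^2\ge W(x)$. Hence $(M')^\flat\ge W$, and so $\int (M')^\flat d\zeta\ge\int M^\flat d\zeta$.

Since $M$ is a maximizer, it follows that $R(M')\ge R(M)$. Lemma 2 and continuity then force $M'=M$ on $\Omega$.

Now $W(x)\le b+p\cdot x$ implies $M'(z)\le b+p\cdot z+\frac12|p|^2$. For $x\in X$ the point $x-p$ lies in $\Omega$, so
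$$M^\flat(x)\le M(x-p)+\tfrac12|p|^2=M'(x-p)+\tfrac12|p|^2\le b+p\cdot x .$$
Thus $b$ is the maximum of $M^\flat(x)-p\cdot x$ over all of $X$.

*Step 3: item 2.* Let $M$ and $M'$ now be maximizers for $\zeta$ and $\zeta'$. Put
$$f=M-M',\qquad\delta=\|\zeta-\zeta'\|,\qquad D=\max_{\Omega_0}f-\min_{\Omega_0}f,\qquad E=\|\nabla f\|^2_{L^2(\Omega)} .$$
By Lemma 1, for $0<\lambda<1$,
$$F_\zeta(M)\ge F_\zeta\big((1-\lambda)M+\lambda M'\big)\ge(1-\lambda)F_\zeta(M)+\lambda F_\zeta(M')+\lambda(1-\lambda)\frac{E}{2\Lambda}.$$
Rearranging, dividing by $\lambda$ and letting $\lambda\to0$ gives $F_\zeta(M)-F_\zeta(M')\ge E/(2\Lambda)$. Adding the corresponding inequality for $\zeta'$ gives
$$E/\Lambda\le\int\big(M^\flat-(M')^\flat\big)\,d(\zeta-\zeta') .$$

By the last claim of Lemma 1, the values of $M^\flat-(M')^\flat$ on $X$ lie between $\min_{\Omega_0}f$ and $\max_{\Omega_0}f$. Therefore
$$E\le\Lambda\delta D\qquad\text{and}\qquad\max_X|U_\zeta-U_{\zeta'}|\le D .$$
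If $\delta=0$, then $E=0$ and hence $D=0$. This shows that $U_\zeta$ is well defined.

If $\delta>0$, Lemma 3 gives $D\le r^2+C\sqrt{g(r)\delta D}$, and hence
$$D\le2r^2+Cg(r)\delta .$$
Take $r=\delta^{1/L}/2$. We have $g(r)\le1$ if $L=1$, $g(r)=\log(1/r)$ if $L=2$, and $g(r)\le r^{2-L}$ if $L\ge3$. In each case $D\le C\omega(\delta)$.

*Step 4: item 3.* If $M$ is a maximizer for $\zeta$, then
$$\Phi(\zeta')\ge F_{\zeta'}(M)=\Phi(\zeta)+\int U_\zeta\,d(\zeta'-\zeta).$$
Exchanging $\zeta$ and $\zeta'$ gives the other inequality. ∎

**Proof of Theorem 2.1.** Since $\|\zeta_s-\zeta_t\|\le|s-t|/N$, item 2 of Proposition 2.1 gives
$$\max_X|U_s-U_t|\le C\omega(|s-t|/N). \tag{4}$$

*Item 1.* By item 1 of Proposition 2.1, $y^t$ maximizes $U_{t-1}(y)-p^t\cdot y$ over all of $X$. Therefore
$$p^t\cdot(x^t-y^t)=w_t(U_{t-1})+U_{t-1}(x^t)-U_{t-1}(y^t).$$
Let $d_t=N(\Phi(\zeta_t)-\Phi(\zeta_{t-1}))$. By item 3 of the proposition,
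$$U_{t-1}(x^t)-U_{t-1}(y^t)\le d_t\le U_t(x^t)-U_t(y^t).$$
With (4), this shows that $p^t\cdot(x^t-y^t)$ is within $C\omega(1/N)$ of $w_t(U_{t-1})+d_t$.

Now sum over $t$. The sum of the $d_t$ is $N(\Phi(\zeta_T)-\Phi(\zeta_0))$. Its absolute value is at most $LN$, by item 3 of the proposition and because $0\le U_\zeta\le L$.

*Item 2.* For any bundles $\bar y^1,\dots,\bar y^T\in X$, the definition of waste gives
$$\sum_tw_t(U_{t-1})\ge\sum_tp^t\cdot(x^t-\bar y^t)+\sum_t\big(U_{t-1}(\bar y^t)-U_{t-1}(x^t)\big). \tag{5}$$
Take $\bar y^t=x^{\sigma(t)}$. The last sum becomes
$$\sum_t\big(U_{t-1}-U_{\sigma(t)-1}\big)(x^{\sigma(t)}).$$
The claim follows from (4) and item 1.

*Item 3.* Let $(\bar y^t)$ be a plan with capacity $B$ and position $\bar\xi_t$. For each bundle $v$, pair the $i$th sale of $v$ with the $i$th purchase of $v$ whenever both occur by date $T$. At most $B$ sales are left unpaired.

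The number of pairs with one date at most $t$ and the other greater than $t$ is at most $\sum_v|\bar\xi_t(\{v\})|\le2B$. The gaps between the two dates of a pair therefore sum to at most $2BT$. There are at most $T$ pairs.

By (4) and the concavity of $\omega$, the paired terms contribute at least $-CT\omega(2B/N)\ge-2CT\omega(B/N)$ to the last sum in (5). The unpaired terms contribute at least $-LB$. Combine these bounds with item 1 and take the supremum over plans. ∎

### A.2 Section 3 Proofs

**Lemma 4.** *Let $G\subset X$ be finite and let $(\mathcal F_t)$ be a filtration. Suppose $p^t$, $x^t$ and $W_t:G\to\mathbb R$ are $\mathcal F_t$-measurable, $|W_t|\le C$, and $x^t\in G$ maximizes $W_t(x)-p^t\cdot x$ over $G$. Then every adapted plan with capacity $N$ satisfies*
$$\mathbf E[\Pi_T]\le CN+2N\sum_{t=1}^{T-1}\mathbf E\Big[\max_{x\in G}\big|\mathbf E[W_{t+1}(x)-W_t(x)\mid\mathcal F_t]\big|\Big].$$

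*Proof.* Set $W_t=0$ outside $G$. A purchase outside $G$ is never matched by a sale, so there are at most $N$ such purchases. In every other period, $p^t\cdot(x^t-y^t)\le W_t(x^t)-W_t(y^t)$. Summing by parts,
$$\Pi_T\le CN+\int W_T\,d\xi_T-\sum_{t=1}^{T-1}\int(W_{t+1}-W_t)\,d\xi_t .$$
The position $\xi_t$ is $\mathcal F_t$-measurable, and the absolute values of its masses sum to at most $2N$. Taking expectations proves the claim. ∎

We shall use the function $u(x)=\mathbf 1\cdot x-\frac12|x|^2$, where $\mathbf 1=(1,\dots,1)$. It satisfies
$$u(x)-(\mathbf 1-v)\cdot x=\tfrac12|v|^2-\tfrac12|x-v|^2 . \tag{6}$$
Divide $X$ into $m^L$ cubes of side $1/m$, and let $G_m$ be the set of their centers.

**Proof of Theorem 3.1.** The process consists of IID *epochs* of a fixed length, with a uniformly random time origin. It is therefore stationary and ergodic.

Each epoch consists of *phases* of $4B$ periods. Each phase has two bundles, and in each half of the phase the consumer buys each of them $B$ times, in a fixed order. An independent fair sign is drawn between the two halves.

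Let $\mathcal F_t$ record the time origin, all signs drawn by date $t$, and the arbitrageur's randomization. Every non-clairvoyant strategy is adapted to this filtration. In both cases below we put $h=1/(4m)$.

*Case $L\ge2$.* Let $m=\lceil(2N/B)^{1/L}\rceil$. An epoch has one phase for each $v\in G_m$, with bundles $v\pm he_1$. Let $G$ be the set of all these bundles.

The variable $\theta_v$ is zero at the start of the epoch. At the midpoint of phase $v$ it becomes the sign drawn there, and it keeps this value until the epoch ends. Using the current values of these variables, set the price during phase $v$ to
$$p^t=\mathbf 1-v+\theta_vhe_1\in(0,1]^L,$$
and define
$$W_t(v'\pm he_1)=u(v'\pm he_1)\pm\theta_{v'}h^2,\qquad v'\in G_m .$$

We check that the consumer optimizes. By (6), during phase $v$ the function $W_t(x)-p^t\cdot x$ equals a constant plus
$$-\tfrac12|x-v|^2+(W_t-u)(x)-\theta_vh\,e_1\cdot(x-v).$$
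At $x=v\pm he_1$ this expression is $-h^2/2$. Any other $x\in G$ has $d=|x-v|\ge3h$. There the expression is at most $-d^2/2+h^2+hd\le-h^2/2$. So Lemma 4 applies.

The changes in $W_t$ at midpoints have conditional mean zero. The only other change is the reset at the end of an epoch, which has size at most $h^2$. A non-clairvoyant strategy thus earns at most $2Nh^2\le Bm^Lh^2$ per epoch in expectation, apart from a bounded total.

Now consider a clairvoyant, and let $\theta$ be the sign drawn in phase $v$. She buys $v+\theta he_1$ throughout the first half and $v-\theta he_1$ throughout the second. The size of her position rises to $B$ and returns to zero, and she earns $2Bh^2$ in the phase. She therefore earns $2Bm^Lh^2$ per epoch. In incomplete epochs at either end of the sample she sets $y^t=x^t$.

An epoch lasts $4Bm^L$ periods, so the theorem holds with
$$a=\frac{h^2}4=\frac1{64m^2}\ge c\,(B/N)^{2/L}.$$

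*Case $L=1$.* Let $m=\lceil8N/B\rceil$. An epoch has $m^2$ phases, each with the bundles $0$ and $1$. The price starts the epoch at $1/2$. At each midpoint it moves by $h$ in the direction of the sign drawn, unless it has already reached $1/4$ or $3/4$, in which case it stays there.

Apply Lemma 4 with $G=\{0,1\}$ and $W_t(x)=p^tx$. Only the reset can have nonzero conditional mean, and its size is at most $1/4$. A non-clairvoyant strategy thus earns at most $N/2\le Bm/16$ per epoch in expectation, apart from a bounded total.

Let $J$ be the number of midpoint price moves in an epoch, and let $q$ be the probability that the price reaches $1/4$ or $3/4$. If it does not, then $J=m^2$, so $\mathbf E[J]\ge(1-q)m^2$. Also $\mathbf E[J]$ equals the expected squared displacement of the stopped walk, measured in steps, so $\mathbf E[J]\ge qm^2$. Hence $\mathbf E[J]\ge m^2/2$.

In a phase where the price will rise, the clairvoyant buys $1$ throughout the first half and $0$ throughout the second. Where it will fall she does the reverse. Otherwise, and in incomplete epochs, she sets $y^t=x^t$. This plan has capacity $B$ and earns $Bh$ per move. Its expected profit per epoch is at least $Bm/8$.

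An epoch lasts $4Bm^2$ periods, so the theorem holds with $a=1/(64m)\ge cB/N$. ∎

### A.3 Section 4 Proofs

**Proof of Theorem 4.1.** *Item 1.* The upper bound follows from (1) and the almost sure convergence of $\mathrm{TMP}_T/T$.

For the lower bound, fix $k$. For each of the $k$ possible offsets, divide $\{1,\dots,T\}$ into consecutive blocks of length $k$. Take the permutation which is optimal within each complete block and fixes the remaining dates. Apply item 2 of Theorem 2.1 and average over the offsets to get
$$\Pi_T\ge\frac1k\sum_{t=0}^{T-k}\mathrm{TMP}\big((p^s,x^s)_{t<s\le t+k}\big)-CT\omega(k/N)-LN .$$
By the ergodic theorem, almost surely
$$\liminf_T\Pi_T/T\ge\mathbf E[\mathrm{TMP}_k]/k-C\omega(k/N).$$
Bounded convergence gives $\mathbf E[\mathrm{TMP}_k]/k\to\mathrm{TMP}_0$ as $k\to\infty$. Taking $k=\lceil\sqrt N\rceil$ proves the claim.

*Item 2.* The function $U_{t-1}$ is independent of $(p^t,x^t)$. By (2),
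$$\mathbf E[w_t(U_{t-1})]=\mathbf E[\bar Q(U_{t-1})]\ge\mathrm{TMP}_0 .$$
Item 1 of Theorem 2.1 now gives the first inequality.

For the second, the convexity of $\bar Q$, item 1 of Theorem 2.1, and (1) give
$$T\,\mathbf E[\bar Q(\bar U_T)]\le\sum_t\mathbf E[w_t(U_{t-1})]\le\mathbf E[\mathrm{TMP}_T]+CT\omega(1/N)+2LN .$$
If $\sigma$ is an optimal permutation, the expected empirical distribution of the pairs $(p^t,x^{\sigma(t)})$ has the same marginals as $\pi_0$. Hence $\mathbf E[\mathrm{TMP}_T]\le T\cdot\mathrm{TMP}_0$.

*Item 3.* Choose $m$ so that $K=m^L$ satisfies $2\le K\le12N$. Let all the $x^t$ and $v^t$ be independent and uniform on $G_m$, and let $p^t=\mathbf 1-v^t$. By (6),
$$p^t\cdot(x^t-y^t)=u(x^t)-u(y^t)+\tfrac12|x^t-v^t|^2-\tfrac12|y^t-v^t|^2 .$$
In particular, $\mathrm{TMP}_0=\frac12\mathbf E|x^t-v^t|^2$.

For a plan with capacity $N$, the terms in $u$ sum to at most $LN$, and at most $N$ purchases lie outside $G_m$. Hence
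$$\Pi_T\le CN+\frac12\sum_t|x^t-v^t|^2-\frac{\#\{t\le T:y^t\ne v^t\}}{2m^2}. \tag{7}$$

Consider a block $I$ of $n=\lceil144N^2/K\rceil$ consecutive periods. Note that $K\le n\le288N^2/K$. The position changes by at most $2N$ in the norm $\|\cdot\|$ over the block, so every such plan satisfies
$$\#\{t\in I:y^t\ne v^t\}\ge\frac12\sum_{v\in G_m}|S_v|-2N,\qquad S_v=\sum_{t\in I}\big(1_{\{x^t=v\}}-1_{\{v^t=v\}}\big). \tag{8}$$

Each $S_v$ is a sum of independent symmetric variables with values in $\{-1,0,1\}$. Its variance is $\rho=2n(K-1)/K^2\ge n/K\ge1$, and its fourth moment is at most $\rho+3\rho^2\le4\rho^2$. Hölder's inequality gives
$$\mathbf E|S_v|\ge\frac{\rho^{3/2}}{(\mathbf E S_v^4)^{1/2}}\ge\frac{\sqrt\rho}2 .$$
The right side of the inequality in (8) does not depend on the plan, and its expectation is at least $\sqrt{nK}/4-2N\ge N$. Summing over disjoint blocks and using (7),
$$\limsup_T\frac{\mathbf E[\mathrm{TMP}_T(N)]}T\le\mathrm{TMP}_0-\frac{N}{2m^2n}\le\mathrm{TMP}_0-\frac{m^{L-2}}{576N}.$$

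If $L\le2$, take $m=2$. If $L\ge3$ and $N\ge2^L$, take $m=\lfloor N^{1/L}\rfloor$. If $L\ge3$ and $N<2^L$, use the data constructed for capacity $2^L$, noting that $\mathrm{TMP}_T(N)$ is nondecreasing in $N$. ∎

### A.4 Section 5 Proofs

**Proof of Proposition 5.1.** Define
$$V^*(p)=\max_{x\in X}\{U^*(x)-p\cdot x\},\qquad V_t(p)=\max_{x\in X}\{U_t(x)-p\cdot x\},$$
and put $V_t=V_0$ for $t<0$. Each $V_t$ is determined by $H_t$ and takes values in $[0,L]$. By (4), $|V_s-V_t|\le C\omega(|s-t|/N)$.

In both cases $\tilde p^t$ and $p^t$ have the same distribution. Since $x^t$ is optimal at $\tilde p^t$,
$$w_t(U^*)=V^*(p^t)-V^*(\tilde p^t)+(p^t-\tilde p^t)\cdot x^t .$$
So (2) gives $\mathrm{TMP}_0\le\mathbf E[(p^t-\tilde p^t)\cdot x^t]$.

Next, the inequality $U_{t-1}(x^t)\le V_{t-1}(\tilde p^t)+\tilde p^t\cdot x^t$ gives
$$w_t(U_{t-1})\ge V_{t-1}(p^t)-V_{t-1}(\tilde p^t)+(p^t-\tilde p^t)\cdot x^t .$$
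By item 1 of Theorem 2.1, and since $\tau\ge1$, it is enough to show that
$$\liminf_T\frac1T\sum_{t=1}^T\mathbf E\big[V_{t-1}(p^t)-V_{t-1}(\tilde p^t)\big]\ge-C\omega(\tau/N). \tag{9}$$

*Forecasts.* Conditioning on $H_{t-k}$ gives $\mathbf E[V_{t-k}(p^t)]=\mathbf E[V_{t-k}(\tilde p^t)]$. Replacing $V_{t-k}$ by $V_{t-1}$ changes each side by at most $C\omega(k/N)$. This proves (9).

*Stale prices.* Let $q_k=\Pr(K_t=k)$ and $b_s=\mathbf E[V_{s-1}(p^s)]$. On the event $\{K_t=k\}$,
$$V_{t-1}(\tilde p^t)\le V_{t-k-1}(p^{t-k})+C\omega(k/N).$$
The independence assumption and the concavity of $\omega$ give
$$\mathbf E[V_{t-1}(\tilde p^t)]\le\sum_{k\ge0}q_kb_{t-k}+C\omega(\tau/N).$$
The sequence $(b_s)$ is bounded, so $\frac1T\sum_{t=1}^T(b_t-b_{t-k})\to0$ for each $k$. Dominated convergence in $k$ now gives (9). ∎
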